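\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The iteration complexity of diffusion sampling:\\ $\sqrt{k}$ parallel rounds are needed, even with exact scores and likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many sequential iterations a diffusion sampler needs on targets of intrinsic dimension $k$ when its model is perfect. The sampler may be any randomized algorithm. It may evaluate the true score and the true log-density exactly, at any point and noise level, and it may run any number of these evaluations in parallel. We prove that with $Q$ evaluations in total it needs $\Omega(\sqrt{k}/\log^{3/2}(kQ))$ rounds to reach any nontrivial accuracy in total variation or Wasserstein distance. This matches a recent sampler that is sequential and uses only approximate scores. Exactness, likelihoods and polynomial parallelism therefore yield no polynomial speedup in the worst case, even in combination. Earlier polynomial lower bounds for general diffusion samplers relied on adversarial score errors. Our argument also settles the round complexity of sampling from $\{\pm1\}^k$ with exact conditional marginals at $\widetilde\Theta(\sqrt k)$, improving the lower bound $\widetilde\Omega(k^{1/3})$.
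\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model produces a sample through a chain of calls to a neural network, each of which waits for the previous one. The length of this chain governs the latency of generation, and much of the theory of diffusion models asks how short it can be made.

\subsection{Score-based sampling and intrinsic dimension}

DDIM \citep{song} and DDPM \citep{ho} start from Gaussian noise and iterate
\begin{equation}\label{eq:update}
Y_{t-1}=\alpha_t^{-1/2}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),
\end{equation}
where $s_t$ is the score of a noisy version of the target $\pdata$ and $Z_t$ is standard Gaussian. \citet{liang} showed that with exact scores both samplers reach total variation (TV) error $\varepsilon$ in $\widetilde O(k/\varepsilon)$ iterations. Here $k$ is the intrinsic dimension of $\pdata$, measured by the metric entropy of its support. They also bounded the error of a single step of \eqref{eq:update} from below, and they asked for multi-step lower bounds for broader classes of samplers. More recently, \citet{chen} reduced the upper bound to $\widetilde O(\sqrt k)$ with a more elaborate sampler; see also \citet{wz}.

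\subsection{Would a perfect model be faster?}

\citet{xp} proved that $\widetilde\Omega(\sqrt d)$ score queries can be necessary in $\R^d$. Their theorem leaves three routes to faster sampling open.
\begin{itemize}
\item \emph{Exact scores.} The proof uses the score error to erase information from most answers. It says nothing about the exact scores of \citet[Theorem~1]{liang}. An exact score is analytic, so in principle its values on any small ball determine the target.
\item \emph{Likelihoods.} Energy-based models return log-densities as well as scores, which enables Metropolis and importance corrections. The lower bound does not cover such access.
\item \emph{Parallelism.} The hard task in \citet{xp} is to search for one hidden noise level, and all levels can be tried at once. \citet{kw} obtained a lower bound of $\widetilde\Omega(d^{1/3})$ rounds for smoothed targets, again through adversarial errors.
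\end{itemize}

\subsection{This paper}

\paragraph{An overview of our contributions.}
We close all three routes at once. Theorem~\ref{thm:main} shows that a sampler with polynomially many exact evaluations of scores and log-densities needs $\widetilde\Omega(\sqrt k)$ rounds. Theorem~\ref{thm:count} proves the same bound for exact weighted counts on the hypercube, which include the oracles of masked diffusion and any-order autoregressive models. Table~\ref{tab} compares these results with earlier ones.

The hard target is built from the cliques of a hidden sparse graph. We prove that one round of queries extends the cliques known to the algorithm by only $O(\log(kQ))$ vertices, whereas a sample contains a clique with $\widetilde\Omega(\sqrt k)$ vertices.

\begin{table}[t]
\centering\small
\begin{tabular}{lllc}
\toprule
paper & oracle & bound & parallel queries\\
\midrule
\citet{liang} & exact scores & $\widetilde O(k)$ steps & not used\\
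\citet{chen} & $L^2$-accurate scores & $\widetilde O(\sqrt k)$ queries & not used\\
\citet{auto} & exact conditional marginals & $\widetilde O(\sqrt k)$ rounds & used\\
\midrule
\citet{xp} & adversarial score errors & $\widetilde\Omega(\sqrt k)$ queries & not covered\\
\citet{kw} & adversarial score errors & $\widetilde\Omega(k^{1/3})$ rounds & covered\\
\citet{agr} & exact conditional marginals & $\widetilde\Omega(k^{1/3})$ rounds & covered\\
Theorem~\ref{thm:main} & exact scores and log-densities & $\widetilde\Omega(\sqrt k)$ rounds & covered\\
Theorem~\ref{thm:count} & exact weighted counts & $\widetilde\Omega(\sqrt k)$ rounds & covered\\
\bottomrule
\end{tabular}
\caption{Comparison with prior theory, at constant accuracy and with polynomially many queries. Bounds originally stated in the ambient dimension are shown with that dimension equal to $k$.}\label{tab}
\end{table}

\paragraph{Notation.}
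Logarithms are in base $2$, except in log-densities and scores. Tildes hide logarithmic factors, and $[M]=\{1,\dots,M\}$. For a measure $\mu$ we write $\mu(F)=\int F\,\mathrm d\mu$. For a function on a hypercube, $\|F\|_1$ is the mean of $|F|$ under the uniform law. The point mass at $x$ is $\Delta_x$.

\section{Preliminaries}\label{sec:pre}

\paragraph{Forward process.}
For $\ab\in(0,1]$, let $p_{\ab}$ be the law of $\sqrt{\ab}\,X_0+\sqrt{1-\ab}\,Z$, where $X_0\sim\pdata$ and $Z$ is an independent standard Gaussian vector.

\paragraph{Samplers.}
A \emph{diffusion query} is a pair $(z,\ab)\in\R^d\times(0,1)$. Its answer is the exact pair $\big(\log p_{\ab}(z),\nabla\log p_{\ab}(z)\big)$. An \emph{$(R,Q)$-sampler} is a randomized algorithm that submits $R$ batches of queries, at most $Q$ in total, and then outputs a point $Y$. Each batch may be any measurable function of the earlier answers and the random seed. In particular, $T$ steps of \eqref{eq:update} form a $(T,T)$-sampler for every choice of coefficients.

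\paragraph{Weighted counts.}
Let $\pdata$ be supported on $\{\pm1\}^k$. A \emph{counting query} is a vector $m\in[-1,1]^k$, and its answer is
\[
Z(m)=\pdata(f_m),\qquad f_m(x)=\prod_{a=1}^k(1+m_ax_a).
\]
A diffusion query reduces to $k+1$ counting queries made in the same round. Indeed, put $m_a=\tanh\big(\sqrt{\ab}\,z_a/(1-\ab)\big)$. Then $p_{\ab}(z)$ equals $Z(m)$ times a factor that does not depend on the target. Moreover,
\[
\EE[X_{0,a}\mid z]=(1+m_a)\,Z(m^{a\to1})/Z(m)-1,
\]
where $m^{a\to1}$ is $m$ with its $a$-th entry set to $1$. Tweedie's formula converts this posterior mean into the score. Padding the target with zero coordinates does not affect the reduction.

\section{Main results}

\subsection{Assumptions}

We use the notion of intrinsic dimension of \citet{liang}.

\begin{assumption}\label{ass}
The support of $\pdata$ lies in a ball of radius $R_0$. For every $\epsilon_0\in(0,R_0]$, it can be covered by $(R_0/\epsilon_0)^{C_{\mathsf{cover}}k}$ balls of radius $\epsilon_0$.
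\end{assumption}

Every distribution on $\{\pm1\}^k\times\{0\}^{d-k}$ satisfies Assumption~\ref{ass} with $R_0=2\sqrt k$ and $C_{\mathsf{cover}}=1$.

\subsection{A lower bound under exact scores and likelihoods}

\begin{thm}\label{thm:main}
There is a universal constant $c>0$ such that the following holds. Let $d\ge k$ and
\begin{equation}\label{eq:rounds}
1\le R\le \frac{c\sqrt k}{\log^{3/2}(2kQ)}.
\end{equation}
For every $(R,Q)$-sampler there is a target $\pdata$ on $\{\pm1\}^k\times\{0\}^{d-k}$ for which the output $Y$ satisfies
\begin{equation}\label{eq:far}
\TV(p_{\ab},p_Y)\ge1-\frac1k\qquad\text{and}\qquad W_1(p_{\ab},p_Y)\ge c\sqrt k\qquad\text{for all }\ab\in[1/2,1].
\end{equation}
\end{thm}

We comment on several aspects of the theorem.
\begin{itemize}
\item \emph{Tightness.} With exact scores, \citet[Theorem~1.1]{chen} sample $\pdata*\mathcal N(0,\gamma I)$ to TV error $\varepsilon$ using $2\sqrt{d_\star}\,\ell^6$ queries. Here $\gamma\in(0,1)$, $\EE\|X_0\|^2\le d$ and $\ell=O(\log(d/\gamma\varepsilon))$. Their dimension parameter obeys $d_\star=O(k\log(2R_0/\gamma))$ under Assumption~\ref{ass}. Hence the optimal number of rounds and the optimal number of queries are both $\widetilde\Theta(\sqrt k)$.
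\item \emph{A multi-step bound for every sampler.} No choice of coefficients, schedule, solver order or correction step can remove the polynomial dependence on $k$ from the guarantees of \citet{liang}. Early stopping does not help either, because \eqref{eq:far} holds down to a constant signal-to-noise ratio.
\item \emph{Derivatives of the score.} All derivatives of $\log p_{\ab}$ up to a fixed order at one point are determined by $k^{O(1)}$ counting queries. The bound therefore persists when exact Jacobians and Hessians of the score are also available.
\item \emph{Superpolynomial parallelism.} Even $2^{k^{o(1)}}$ queries per round leave a lower bound of $k^{1/2-o(1)}$ rounds.
\end{itemize}

\subsection{A lower bound under exact weighted counts}

By the reduction in Section~\ref{sec:pre}, Theorem~\ref{thm:main} follows from the next result, which is proved in Appendices~\ref{app:target}--\ref{app:proofs}.

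\begin{thm}\label{thm:count}
There is a universal constant $c>0$ such that the following holds. Suppose that a randomized algorithm makes at most $Q$ counting queries in $R$ rounds, where $R$ satisfies \eqref{eq:rounds}, and outputs $Y\in\R^k$. Then \eqref{eq:far} holds for some target on $\{\pm1\}^k$.
\end{thm}

Queries with $m\in\{-1,0,1\}^k$ determine the probabilities of subcubes, and hence all conditional marginals. For that oracle, \citet{auto} sample in $\widetilde O(\sqrt k)$ expected rounds, while \citet{agr} proved a lower bound of $\widetilde\Omega(k^{1/3})$. Theorem~\ref{thm:count} closes this gap.

\subsection{Why does the bound hold?}

This subsection is informal and is not used in the proofs.

Split the coordinates into $M\approx\sqrt k$ slots. In a sample, each slot contains either uniform noise or a word from a hidden dictionary, and the words that occur form a clique in a hidden sparse graph. Each dictionary is a mixture of $s\approx\sqrt k$ random codebooks whose sizes double.

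Under any query, most codebooks in a slot are invisible, because they either average out or miss the query. The few visible ones carry roughly a $1/s$ fraction of the mass. Since $M/s$ is small, a query rarely shows many new words in one clique. It may show many new words in different cliques, but those words are not adjacent.

Exact answers can be subtracted from one another, and this cancels the uniform noise and exposes very small terms. To prevent this we add components of small total mass, arranged in a tree and given Gaussian weights. Some of their slots are fixed to random strings, and their dictionaries are randomly thinned. For every linear combination of queries, the randomness of these weights hides all but a few words.

\section{Related work}

\paragraph{Diffusion models and low-dimensional structure.}
\citet{ly} first proved that DDPM adapts to intrinsic dimension. Bounds linear in $k$ are due to \citet{pad} and \citet{hwc} in KL divergence, and to \citet{liang} in TV distance. \citet{chen} and \citet{wz} obtained square-root rates. Density evaluations are used by \citet{wain}, among others.

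\paragraph{Lower bounds.}
Random codebooks were introduced as hard targets by \citet{xp}. Our dictionaries spread their mass over codebooks of many sizes, a device that appears in \citet{wz} and \citet{chen}. These works all rely on score error, and \citet{wz} ask what survives when the scores are known to be exact.

The $k^{1/3}$ bounds of \citet{agr} and \citet{kw} expose one block of coordinates per round, following \citet{kuw}. Fluctuations within a block limit that method to the exponent $1/3$. \citet{kw} also prove a linear bound with score errors, for unsmoothed boxes of exponentially large aspect ratio.

\paragraph{Tools.}
Finding cliques with few rounds of edge queries was studied by \citet{feige}. Our switching inequality is a conditional form of the Mecke formula. The tree is a multiscale $\epsilon$-net in the sense of \citet{hw}. Our use of well-conditioned bases follows $\ell_1$ sampling \citep{ddhkm}.

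\section{Discussion}

We have shown that $\widetilde\Theta(\sqrt k)$ is the worst-case number of iterations for diffusion sampling, even with a perfect model and polynomial parallelism. Three questions remain. First, the logarithmic factors do not match, and our constants are very large. Second, the hard target has exponential description length, and it would be interesting to find one with a succinct description. Third, the theorem leaves room for faster samplers on structured targets, such as log-concave ones.

\appendix

\section{The hard target}\label{app:target}

We construct a random measure $\nu$ and let $\pdata$ be its normalization. The algorithm receives the unnormalized values $\nu(f_m)$. It can normalize them with one more query, which we include in $Q$. If $\nu$ fails to be positive, the algorithm may respond to inconsistent answers in any fixed way.

\paragraph{Parameters.}
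Let $w=\lceil\log(kQ)\rceil$ and set
\[
\delta=2^{-100w},\quad \theta=\delta^2,\quad \kappa=4000w,\quad p=2^{-\kappa}=\theta^{20},\quad p_0=2^{-5\kappa^2},\quad C_0=2^{31}.
\]
Let $M$ be the largest integer with $16C_0\kappa M^2\le k$, and put $s=C_0\kappa M$ and $L=16s$. For small $c$, condition \eqref{eq:rounds} gives
\[
1\le R\le M/(16\kappa).
\]
We use $M$ \emph{slots} of $L$ coordinates each, so that $k/4\le ML\le k$. The remaining coordinates are fixed to $1$ and ignored. Let $\Un$ be the uniform law on $\{\pm1\}^L$.

\paragraph{Words and cliques.}
A \emph{word} is a triple $v=(i,j,x_v)$ with slot $i\in[M]$, type $j\in\{s,\dots,2s-1\}$ and string $x_v\in\{\pm1\}^L$. Put
\[
q_v=2^{j-L},\qquad \pi_v=2^{-j}/s,\qquad\text{so that}\qquad q_v\pi_v=2^{-L}/s.
\]
Each word is \emph{active} with probability $q_v$. Each pair of words in different slots is an edge with probability $p$. All these choices are independent. A \emph{clique} is a set of pairwise adjacent active words, possibly empty. We write $v\sim K$ if $v$ is adjacent to every word of $K$. For any set $K$ of words in distinct slots, let
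\[
W(K)=p^{-\binom{|K|}2}\prod_{v\in K}\pi_v .
\]
There are at most $2^{2k}$ such sets.

\paragraph{Nodes.}
A \emph{node} $D$ has a depth $|D|$, a set of slots that are \emph{pinned} to given strings, and a multiplier $\zeta_D(v)\ge0$ for each word. The root $o$ has depth $0$, no pins, and $\zeta_o\equiv1$.

Let $\omega$ be the law of a uniformly random subset of $[M]$ whose size is uniform on $\{0,\dots,M\}$. A \emph{random child} $D'$ of $D$ is generated as follows. Draw $J\sim\omega$, and pin every unpinned slot of $J$ to a uniform string. Then draw independent \emph{marks} $\xi(v)\sim\mathrm{Bernoulli}(p_0)$, and set $\zeta_{D'}=\zeta_D\,\xi/p_0$. Thus $\zeta_D(v)\in\{0,p_0^{-|D|}\}$.

For a family $\cE$ of cliques, define
\[
\mu_D[\cE]=\sum_{K\in\cE}W(K)\,\zeta_D^K\,\Un_{D,K},\qquad \zeta_D^K=\prod_{v\in K}\zeta_D(v).
\]
Under the law $\Un_{D,K}$, the pinned slots and the slots of $K$ carry their strings, and all other slots are uniform. We set $\Un_{D,K}=0$ if $K$ uses a pinned slot. We write $\mu_D$ when $\cE$ contains all cliques, and $\uparrow\! T$ for the family of cliques that contain $T$.

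\paragraph{The tree and the target.}
The root has weight $\Lambda_o=1$. For $n=0,\dots,k-1$ and each \emph{scale} $a=0,\dots,k^3-1$, we create $2^{a+12w}$ nodes of depth $n+1$, each of weight $\delta^{n+1}k^{-3}2^{-a-12w}$. Independently, each of them picks a parent of depth $n$ with probability proportional to its weight, and is a random child of that parent. The weights at depth $n$ add up to $\delta^n$. With independent standard Gaussians $\gamma_D$, set
\[
\nu=\sum_D\Lambda_D\,(1+k^{-2}\gamma_D)\,\mu_D .
\]

Let $\cT$ record the parents and the pins. Let $G$ record the active words, the edges between them, and their marks at all nodes. Then $\cT$ and $G$ are independent. We write $G-B$ for $G$ with the words of $B$ made inactive.

\section{Technical lemmas}\label{app:lemmas}

The lemmas in this section are proved in Appendix~\ref{app:proofs}. We first fix some notation.

\paragraph{Query spaces.}
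A \emph{query space} $V$ is the span of at most $Q$ functions $f_m$, and $\cF$ is the union of all query spaces. By Auerbach's lemma, every norm on $V$ admits a basis $(F_a)$ of unit vectors in which the coordinates of any $F$ are at most $\|F\|$ in absolute value. Hence every seminorm $\Phi$ satisfies
\begin{equation}\label{eq:auer}
\Phi(F)\le\|F\|\sum\nolimits_a\Phi(F_a).
\end{equation}
We fix one such basis for each pair of a space and a norm.

\paragraph{A finite net.}
Round the values of each $F\in\cF$ with $\|F\|_\infty\le2^k$ down to multiples of $2^{-k^4}$, and call the result $\widetilde F$. It is determined by the signs of at most $2^{2k^4}$ polynomials of degree at most $k+1$ in $Q(k+1)$ parameters. By the theorem of \citet{warren}, in the form given by \citet{gj}, $m\ge n$ polynomials of degree $e$ in $n$ variables have at most $(25em/n)^n$ sign patterns. So the logarithm of the number of functions $\widetilde F$ is at most $2^{7w}$.

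\paragraph{Envelopes and lightness.}
Let $V_i$ be the span of the slot-$i$ factors of the functions $f_m$ that generate $V$. If we fix or integrate all other slots of some $F\in V$, we obtain a member of $V_i$. Take an Auerbach basis $(h_a)$ of $(V_i,\|\cdot\|_1)$, and put $\tau_i=1+\sum_a|\widetilde h_a|$. Then
\begin{equation}\label{eq:env}
|h|\le\tau_i\|h\|_1\quad\text{for all }h\in V_i,\qquad \|\tau_i\|_1\le3Q .
\end{equation}
We call $\tau=(\tau_i)$ the \emph{envelope} of $V$. The empty set of queries gives $\tau\equiv1$. The logarithm of the number of envelopes is at most $2^{9w}$. The \emph{lightness} of a word $v$ in slot $i$ is
\[
y_{D,K}(v)=-\log\big(\pi_v\,\tau_i(x_v)\,p^{-|K|}p_0^{-|D|}\big).
\]
It increases by exactly $1$ when the type of $v$ does. Since $\sum_vq_v\pi_v\tau_i(x_v)\le3Q$ in each slot,
\begin{equation}\label{eq:few}
\sum\nolimits_vq_v\,p^{|K|}p_0^{|D|}\,\one\{y_{D,K}(v)<y\}\le3QM\,2^y\qquad\text{for all }y\in\R.
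\end{equation}
For $\ell\ge1$ we use the cutoff function
\[
g_\ell(y)=\min\big\{1,\ 4\cdot2^{-y/(2\kappa\ell)}+p^{1/4}\big\}.
\]
It equals $1$ for $y\le4\kappa\ell$. Also, $g_{\ell'}(y-u)\le2g_\ell(y)$ whenever $\ell'\le\ell$ and $u\le2\kappa\ell$.

\paragraph{Two seminorms.}
The first seminorm is
\[
N(F;\cE)=\sum_D\Lambda_D\,\EE_{D'}\big|\mu_{D'}[\cE](F)\big|,
\]
where $D'$ is a fresh random child of $D$. We write $N(F)$ when $\cE$ contains all cliques. Keeping only the case $J=\emptyset$ and applying Jensen's inequality to the fresh marks gives
\begin{equation}\label{eq:actual}
\sum\nolimits_D\Lambda_D|\mu_D[\cE](F)|\le kN(F;\cE).
\end{equation}

The second seminorm replaces the light words by their mean. Given $D$ and a set $K$ of words in distinct slots, define measures on slot $i$ by
\[
\alpha_i=\sum_{v\text{ in slot }i:\ y_{D,K}(v)\ge4\kappa^2}q_v\pi_v\Delta_{x_v},\qquad \beta_i=\Un+\alpha_i .
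\]
The sum includes inactive words. Call a slot \emph{free} if it is neither pinned by $D$ nor used by $K$, and fix the other slots at their strings. For $I\subseteq[M]$, integrate $F$ against $\beta_i$ on the free slots outside $I$. Take the absolute value, average it over uniform strings on the free slots in $I$, and call the result $A_F(I)$. Set $A_F(I)=0$ if $K$ uses a slot that is pinned or lies in $I$. Define
\[
\Psi_F(D,K)=\Lambda_D\,W(K)\,\zeta_D^K\;\EE_{J\sim\omega}A_F(J).
\]
This quantity depends on $G$ only through the marks of $K$. The term $J=[M]$ shows that $N(F)$ and $\Psi_F(o,\emptyset)$ are both at least $2^{-2k}\|F\|_\infty$.

\medskip
The fresh marks make $N$ behave like a positive measure on any small set of words.

\begin{lemma}[Additivity]\label{lem:add}
Let $A$ be a set of words with $p_0|A|\le1/4$. For $S\subseteq A$, let $\cE_S=\{K\in\cE:K\cap A=S\}$. For every $G$, $D$ and $F$,
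\[
\sum_{S\subseteq A}\EE_{D'}|\mu_{D'}[\cE_S](F)|\le(1+4p_0|A|)\,\EE_{D'}|\mu_{D'}[\cE](F)| .
\]
In particular, restricting $\cE$ by a condition on $K\cap A$ multiplies $N(F;\cE)$ by at most $1+4p_0|A|\le2$.
\end{lemma}

\begin{lemma}[Regularity]\label{lem:reg}
With probability at least $1-2^{-2w}$, the pair $(\cT,G)$ is \emph{regular}. This means that the following hold for all query spaces $V$, nodes $D$ and cliques $K$.
\begin{enumerate}
\item[(R1)] For all $F\in\cF$, $\ N(F;\uparrow\! K)\le2^{17w}\delta^{-1}\max_{D}\Lambda_D|\mu_D[\uparrow\! K](F)|+2^{-k}N(F)$.
\item[(R2)] Let $i$ be a slot not used by $K$, and let $y\in[\kappa,k]$ be an integer. Let $h\in\cF$ depend only on slot $i$, with $|h|\le\tau_i$ and $\|h\|_1\le1$. Then
\[
\Big|\sum_{v\text{ in slot }i:\ y_{D,K}(v)\ge y}\pi_vh(x_v)\Big(\one\{v\text{ active},\,v\sim K\}\,\zeta_D(v)\,p^{-|K|}-q_v\Big)\Big|\le2^{-y/3}.
\]
\item[(R3)] At most $2^{4\kappa^2+\kappa}$ active words $v\sim K$ have $\zeta_D(v)>0$ and $y_{D,K}(v)<4\kappa^2$.
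\item[(R4)] There is a set $\cR\ni o$ of at most $2^{18w}$ nodes with the following property. If $e(D)$ denotes the distance from $D$ to its nearest ancestor in $\cR$ (possibly $D$ itself), then
\[
\sum\nolimits_D2^{w\,e(D)}\Psi_F(D,K)\le2Q\Big(\sum\nolimits_D\Psi_F(D,K)+2^{-k^3}\|F\|_\infty\Big)\qquad\text{for all }F\in V.
\]
\item[(R5)] $\sum_{D\ne o}\Lambda_D\mu_D(1)\le\sqrt\delta\,2^M$. Moreover, for every point of the cube, some node pins all slots to that point.
\end{enumerate}
\end{lemma}

Whenever a set as in (R4) exists, we fix one and call it $\cR(V,K)$. It depends only on $\cT$, $V$, $K$ and the marks of $K$.

An \emph{extension} of a clique $K$ is a set $C$, possibly empty, that is disjoint from $K$ and makes $K\cup C$ a clique. For a family $\mathcal C$ of extensions, put
\[
\mathrm{Rem}_F(D,K;\mathcal C)=\sum_{C\in\mathcal C}32^{|C|}\prod_{v\in C}g_{|C|+\kappa}\big(y_{D,K}(v)\big)\,\Psi_F(D,K\cup C).
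\]

\begin{lemma}[Expansion]\label{lem:exp}
Let $(\cT,G)$ be regular, let $F\in V$, and let $K$ be a clique.
\begin{enumerate}
\item[(a)] If $\mathcal C$ contains all extensions, then $\Lambda_D|\mu_D[\uparrow\! K](F)|\le k^3\,\mathrm{Rem}_F(D,K;\mathcal C)$.
\item[(b)] Let $H$ be a set of at most $\theta^{-5}$ words. Let $\mathcal C$ contain the extensions that avoid $H$ and all of whose words have $y_{D,K}\ge4\kappa^2$. Put $\cE=\{K\cup C:C\in\mathcal C\}$. Then
\[
\Psi_F(D,K)\le\Lambda_D\EE_{D'}|\mu_{D'}[\cE](F)|+k^3p\,\mathrm{Rem}_F(D,K;\mathcal C).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Removing and adding words]\label{lem:words}
Let $F\in V$, and let $K$ be a clique.
\begin{enumerate}
\item[(a)] If $A\subseteq K$ and $y_{D,K}(v)\ge\kappa$ for all $v\in A$, then $\Psi_F(D,K)\le k\,p^{|A|/2}\,\Psi_F(D,K\setminus A)$.
\item[(b)] Let $\ell\ge1$ and $Y\ge0$. Let $B$ range over sets of $b$ words, active or not, in distinct slots not used by $K$. Give these words fresh marks. Then
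\[
\sum_Bp^{b|K|+\binom b2}\,\EE\Psi_F(D,K\cup B)\prod_{v\in B}q_v\,g_\ell\big(y_{D,K}(v)\big)\one\{y_{D,K}(v)\ge-Y\}
\le\frac{k}{b!}\Big(\frac{40(\ell+Y/\kappa)}{C_0}\Big)^b\Psi_F(D,K).
\]
\end{enumerate}
\end{lemma}

\paragraph{Influence.}
Let $V_t$ be the span of the queries in rounds $1,\dots,t$, with $V_0=\{0\}$. It is determined by the seed and the answers of the first $t-1$ rounds. Define
\[
\Inf_t(\cE)=\sup_{0\ne F\in V_t}\frac{N(F;\cE)}{N(F)},\qquad \Inf_t(v)=\Inf_t(\uparrow\!\{v\}),\qquad H_t^\vartheta=\{v:\Inf_t(v)\ge\vartheta\},
\]
with $\Inf_0=0$. When we evaluate these quantities in a modified instance, as in $H_t^\vartheta(G-B)$, we keep $V_t$ fixed. A deletion of words or edges is \emph{$t$-invisible} if the family of cliques that it destroys has $\Inf_t\le\delta^{3/2}$.

\begin{lemma}[Switching]\label{lem:switch}
There is an event $\mathsf{Typ}$, which implies regularity and has probability at least $1-2^{1-2w}$, with the following property. Let $\mathcal L_G$ be the density of the transcript of the first $t$ rounds, given the seed, $\cT$ and $G$. On $\mathsf{Typ}$, every $G'$ obtained from $G$ by a $t$-invisible deletion satisfies $\mathcal L_G\le2\mathcal L_{G'}$ at the observed transcript.
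\end{lemma}

We mostly use Lemma~\ref{lem:switch} in the following form. Let $\Xi_B$ list the edges and marks at the words of $B$. Let $h\ge0$ be a function that may also depend on the seed, on $\cT$, and on the transcript of the first $t$ rounds. Then
\begin{equation}\label{eq:switch}
\EE\Big[\one_{\mathsf{Typ}}\sum_{B\ \text{active},\ t\text{-invisible}}h(G-B,B,\Xi_B)\Big]\le2\,\EE\Big[\sum_{B\ \text{inactive}}\ \prod_{v\in B}(2q_v)\ \EE_\Xi\, h(G,B,\Xi)\Big],
\end{equation}
where $\Xi$ on the right is drawn afresh. To see this, write the left side as a sum over $G$ and an integral over transcripts. Replace $\mathcal L_G$ by $2\mathcal L_{G-B}$, and sum over $G-B$ first. Activating a word $v$ multiplies the prior probability by $q_v/(1-q_v)\le2q_v$.

\section{Analysis (proof of Theorem~\ref{thm:count})}\label{app:main}

\paragraph{Step 1: basic properties of influence.}
The following facts hold in every instance and for every $t$.

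\emph{(I1) If $\vartheta\ge\theta^4$, then $|H_t^\vartheta|\le2QM/\vartheta$.}
A clique has at most $M$ words. So for any set $A$ of at most $\theta^{-5}$ words, Lemma~\ref{lem:add} gives $\sum_{v\in A}N(F;\uparrow\!\{v\})\le2MN(F)$. By \eqref{eq:auer}, $\sum_{v\in A}\Inf_t(v)\le2QM$, which proves the claim.

\emph{(I2) Let $|B|\le M$, and let $\epsilon$ be the influence of the family of cliques that meet $B$. Then $\epsilon\le2\sum_{v\in B}\Inf_t(v)$. If $\epsilon\le1/2$, deleting $B$ multiplies the influence of each remaining word by at most $4$, and changes it by at most $8\epsilon$.}
For the first claim, classify the cliques by the first word of $B$ that they contain, and apply Lemma~\ref{lem:add}. For the others, note that the deletion changes $N(F)$ by at most $\epsilon N(F)$. By Lemma~\ref{lem:add}, the quantity $N(F;\uparrow\!\{u\})$ is at most $2N(F)$, at most doubles, and changes by at most $2\epsilon N(F)$.

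\paragraph{Step 2: the induction.}
Put $H_t=H_t^\theta$ and $n_t=2\kappa t$. By (I1), $|H_t|\le\theta^{-3/2}$. We prove that, with high probability, the following holds for all $t\le R$:
\begin{equation}\label{eq:ind}
\text{there are at most $t\theta^{-2}$ sets of size at most $n_t$ such that every nonempty clique in $H_t$ lies in one of them.}
\end{equation}
This is trivial for $t=0$. In Steps 3--6 we fix $t\ge1$ and work on the event that $\mathsf{Typ}$ holds and that \eqref{eq:ind} holds for $t-1$. Lightness and $\Psi$ refer to the envelope of $V_t$. Switching is always applied to the transcript of the first $t-1$ rounds, which determines $V_t$.

\paragraph{Step 3: a lower bound on $N$.}
Consider the thresholds $\vartheta\in[2\theta,4\theta]$ that are multiples of $3\theta^3$. There are between $\theta^{-2}/2$ and $\theta^{-2}$ of them. So one of them is more than $\theta^3$ away from every value $\Inf_{t-1}(v)$. Fix such a $\vartheta$, and define a norm on $V_t$ by
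\[
\overline N(F)=\sum_{\text{cliques }S\subseteq H_{t-1}^\vartheta}\ \sum_D\Psi_F(D,S).
\]
We claim that, outside an event of probability $2\sqrt p$,
\begin{equation}\label{eq:lower}
\overline N(F)\le8N(F)\qquad\text{for all }F\in V_t .
\end{equation}

Apply Lemma~\ref{lem:exp}(b) to each pair $(D,S)$ with $H=H_{t-1}^{\theta^4}$. Denote the resulting families by $\mathcal C_{D,S}$ and $\cE_{D,S}$. Up to cliques of weight zero, $\cE_{D,S}$ consists of the cliques that meet $H$ exactly in $S$ and avoid the words counted in (R3). Two applications of Lemma~\ref{lem:add} give
\[
\sum\nolimits_S\EE_{D'}|\mu_{D'}[\cE_{D,S}](F)|\le4\,\EE_{D'}|\mu_{D'}(F)|.
\]
Therefore
\[
\overline N(F)\le4N(F)+\mathrm{Err}(F),\qquad \mathrm{Err}(F)=k^3p\sum\nolimits_{S,D}\mathrm{Rem}_F(D,S;\mathcal C_{D,S}).
\]

Let $(F_a)$ be the Auerbach basis of $\overline N$. Each $C\in\mathcal C_{D,S}$ consists of words of influence below $\theta^4$. By (I2), deleting $C$ is $(t-1)$-invisible and changes every influence by less than $\theta^3$. So $H_{t-1}^\vartheta$, $\overline N$ and $(F_a)$ are the same in $G-C$ as in $G$.

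We may now apply \eqref{eq:switch} for each possible $\vartheta$. Fresh edges make $S\cup C$ a clique with probability $p^{c|S|+\binom c2}$, where $c=|C|$. Lemma~\ref{lem:words}(b) with $Y=0$ bounds the expectation of $\sum_a\mathrm{Err}(F_a)$ on our event by
\[
2\theta^{-2}Qk^4p\sum_{c\ge0}\frac1{c!}\Big(\frac{2560(c+\kappa)}{C_0}\Big)^c\le2\theta^{-2}Qk^4p\sum_{c\ge0}2^{-c+\kappa/4}\le\sqrt p .
\]
Here we used $x^c/c!\le4^{-c}e^{4x}$. By Markov's inequality and \eqref{eq:auer}, $\mathrm{Err}\le\overline N/2$ outside an event of probability $2\sqrt p$. This proves \eqref{eq:lower}.

\paragraph{Step 4: splitting a clique into an old part and a fresh part.}
Given a clique $K$, repeatedly delete a word of $K$ whose influence $\Inf_{t-1}$ in the current instance is below $16\theta$. Let $B$ be the set of deleted words, and let $S=K\setminus B$. Then $S\subseteq H_{t-1}^{16\theta}(G-B)$.

Classify the cliques that meet $B$ by the first deleted word they contain. By Lemma~\ref{lem:add}, this family has influence at most $32M\theta$ in $G$, and each $v\in B$ has influence at most $64M\theta$. So the deletions of $B$ and of $v$ are both $(t-1)$-invisible. By (I2),
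\begin{equation}\label{eq:incl}
H_{t-1}^{16\theta}(G-B)\subseteq H_{t-1}^{\vartheta}(G),\qquad S\subseteq H_{t-1}^{4\theta}(G-v)\subseteq H_{t-1}\quad\text{for }v\in B .
\end{equation}
In particular, $|S|=n_{t-1}-l$ for some $l\ge0$. We claim that, outside an event of probability $\sqrt p$, every clique $K$ satisfies
\begin{equation}\label{eq:floor0}
y_{D,S}(v)\ge-\kappa(l+1)\qquad\text{for all }v\in B\text{ and }D\in\cR(V_t,S)\text{ with }\zeta_D(v)>0 .
\end{equation}

To prove this, count the violating triples $(v,S,D)$ by applying \eqref{eq:switch} to the single word $v$. By \eqref{eq:incl} and \eqref{eq:ind}, we may keep the restriction that $H_{t-1}^{4\theta}(G-v)$ contains at most $\theta^{-2}M^{l+1}$ cliques of size $n_{t-1}-l$. A fresh word satisfies $v\sim S$ and $\zeta_D(v)>0$ with probability $p^{|S|}p_0^{|D|}$. By \eqref{eq:few}, the expected number of violations is at most
\[
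4\sum_{l\ge0}\theta^{-2}M^{l+1}\cdot2^{18w}\cdot3QM\,p^{l+1}\le\sqrt p .
\]

Passing from a node to a child lowers lightness by $5\kappa^2$. Hence, with $e(D)$ defined by $\cR(V_t,S)$, \eqref{eq:floor0} implies
\begin{equation}\label{eq:floor}
y_{D,S}(v)\ge-\kappa(l+1)-5\kappa^2e(D)\qquad\text{for all }v\in B\text{ and all }D\text{ with }\zeta_D(v)>0 .
\end{equation}

\paragraph{Step 5: no large clique is influential.}
We claim that, outside a further event of probability $\sqrt p$,
\begin{equation}\label{eq:noheavy}
\Inf_t(\uparrow\! T)<\theta/4\qquad\text{for every set }T\text{ of }n_t\text{ words}.
\end{equation}
Define
\[
X=\sum_{j,c\ge0}p^{j/2}64^c\sum_{\text{cliques }K:\ |K|=n_t+c-j}\ \sum_D\ \prod_{v\in K}g_{c+j+\kappa}\big(y_{D,K}(v)\big)\ \sup_{0\ne F\in V_t}\frac{\Psi_F(D,K)}{\overline N(F)} .
\]

Suppose that $T$ violates \eqref{eq:noheavy}. Then $T$ is a clique. By (R1) and \eqref{eq:lower}, some nonzero $F\in V_t$ and some $D$ satisfy
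\[
\Lambda_D|\mu_D[\uparrow\! T](F)|\ge2^{-17w-6}\delta\theta\,\overline N(F).
\]
Expand the left side by Lemma~\ref{lem:exp}(a). For an extension $C$ of size $c$, let $A$ be the set of words $v\in T$ with $y_{D,T\cup C}(v)\ge\kappa$. Put $j=|A|$ and $K=(T\setminus A)\cup C$, and remove $A$ by Lemma~\ref{lem:words}(a). The words of $T\setminus A$ have $y_{D,K}<\kappa(j+1)$, so their cutoffs in $X$ equal $1$. For $v\in C$ we have $g_{c+\kappa}(y_{D,T}(v))\le2g_{c+j+\kappa}(y_{D,K}(v))$. Finally, $K$ determines both $A$ and $C$. It follows that
\[
X\ge k^{-4}2^{-17w-6}\delta\theta\ge\theta^2 .
\]

Next we bound the expectation of $X$. Split each $K$ as in Step 4, and set
\[
b=|B|=2\kappa+c-j+l,\qquad \ell=2\kappa+c+j+l\ge b .
\]
Drop the cutoffs of the words in $S$, and bound those of the words in $B$ by $2g_\ell(y_{D,S}(v))$. Insert the indicator of \eqref{eq:floor}.

Define $\overline N{}^-$ in the same way as $\overline N$, but with $H_{t-1}^{16\theta}(G-B)$ in place of $H_{t-1}^\vartheta$. By \eqref{eq:incl}, $\overline N{}^-\le\overline N$. So the supremum in $X$ is at most $\sum_a\Psi_{F_a}(D,K)$, where $(F_a)$ is now the Auerbach basis of $\overline N{}^-$. This basis and the sets $\cR(V_t,S)$ are determined by $G-B$, so \eqref{eq:switch} applies.

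By Lemma~\ref{lem:words}(b), the sum over fresh sets $B$ for fixed $j,c,a,S,D$ is at most
\[
\frac{k}{b!}\Big(\frac{800(\ell+\kappa e(D))}{C_0}\Big)^b\Psi_{F_a}(D,S)\le k\,2^{-8b+\ell+w\,e(D)}\,\Psi_{F_a}(D,S).
\]
Here we used $x^b/b!\le2^{-8b}e^{256x}$ and $C_0=2^{31}$. By (R4), $\sum_{a,S,D}2^{w\,e(D)}\Psi_{F_a}(D,S)\le4Q^2$. Thus the expectation of $X$ on our event is at most
\[
8kQ^2\sum_{j,c,l\ge0}p^{j/2}\,64^c\,2^{-14\kappa-7c+9j-7l}\le p .
\]
Markov's inequality now gives \eqref{eq:noheavy} outside an event of probability $p/\theta^2\le\sqrt p$.

\paragraph{Step 6: closing the induction.}
Write $\Inf_t(u,\neg v)$ for the influence of the family of cliques that contain $u$ but not $v$. Write $u\to v$ if $\Inf_t(u,\neg v)<\theta^2$. Call an edge $uv$ \emph{idle} if $\min\{\Inf_{t-1}(u),\Inf_{t-1}(v)\}\le2\theta$ and neither $u\to v$ nor $v\to u$ holds.

By Lemma~\ref{lem:add}, deleting an idle edge is $(t-1)$-invisible. In the resulting instance $G'$, both endpoints have $\Inf_t\ge\theta^2/2$. By (I1), each $G'$ arises in this way from at most $(4QM/\theta^2)^2$ pairs. Since $\mathbb P(G)\le2p\,\mathbb P(G')$, Lemma~\ref{lem:switch} shows that an idle edge exists with probability at most $4p(4QM/\theta^2)^2\le\sqrt p$. Assume that there is none.

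Let $T\subseteq H_t$ be a clique that is not contained in $H_{t-1}$. Choose a subinterval of $[\theta,2\theta]$ of length $2\theta^2$ that contains no value $\Inf_{t-1}(v)$ with $v\in T$. Let $T_0$ be the set of words of $T$ whose values lie below this subinterval. It is nonempty.

Let $u\in T_0$. If $v\to u$, then Lemma~\ref{lem:add} gives
\[
\Inf_{t-1}(v)\le(1+4p_0)\Inf_{t-1}(u)+\theta^2<\Inf_{t-1}(u)+2\theta^2 .
\]
This is impossible for $v\in T\setminus T_0$. Since the edge $uv$ is not idle, $u\to v$ for all such $v$.

Any two words of $T_0$ are joined by an arrow in at least one direction. Keep one arrow for each pair, and let $u$ have maximum out-degree in the resulting tournament. By the classical observation of \citet{landau}, $u$ reaches every other word of $T_0$ in at most two steps. By Lemma~\ref{lem:add},
\[
T\subseteq C_u:=\{v:\Inf_t(u,\neg v)\le4\theta^2\}.
\]
If $C_u$ contained a set $T'$ of $n_t$ words, Lemma~\ref{lem:add} would give
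\[
\theta\le\Inf_t(u)\le2\,\Inf_t(\uparrow\! T')+8M\theta^2,
\]
which contradicts \eqref{eq:noheavy}. So $|C_u|<n_t$ for every $u\in H_t$. Adding these sets to the cover from round $t-1$ proves \eqref{eq:ind}. Steps 3--6 fail with probability at most $5\sqrt p$ per round.

\paragraph{Step 7: putting all pieces together.}
Say that a word $v$ in slot $i$ \emph{matches} a point $z$ if $\langle z_i,x_v\rangle>\frac12\sqrt L\,\|z_i\|_2$, where $z_i$ is the restriction of $z$ to slot $i$. Let $\mathcal S$ be the set of points $z$ for which every clique of matching words has size at most $M/8$.

By Hoeffding's inequality, any $z$ is matched by at most a fraction $e^{-L/8}=e^{-2s}$ of the strings in each slot. The output $Y$ is determined by the seed and the transcript. By \eqref{eq:switch} with $t=R$, the expected number of active words outside $H_R$ that match $Y$, on $\mathsf{Typ}$, is at most $4M(2/e)^{2s}$. If there is no such word and \eqref{eq:ind} holds for $t=R$, then $Y\in\mathcal S$, because $n_R\le M/8$.

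The tree has at most $2^{2k^3}$ nodes. So all $|\gamma_D|\le k^2/2$ outside an event of probability $2^{-k}$. Add up the failure probabilities and average over instances. We obtain a regular instance with all $|\gamma_D|\le k^2/2$ on which $Y\in\mathcal S$ with probability at least $1-2^{-w-1}$ over the seed. For this instance $\nu$ is positive, and we let $\pdata=\nu/\nu(1)$.

For $\tau\equiv1$ and $D=o$, every word has lightness at least $s-\kappa M\ge\kappa$. Apply (R2) with $h\equiv1$, one slot at a time. It shows that the cliques on any given set of slots have total weight between $(1-p^{1/3})^M$ and $(1+p^{1/3})^M$. Combine this with (R5) and Hoeffding's inequality. A sample $X_0\sim\pdata$ then carries the strings of a clique of size at least $M/4$, except with probability $2e^{-M/8}+6\sqrt\delta$.

Now let $X=\sqrt{\ab}X_0+\sqrt{1-\ab}Z$ with $\ab\ge1/2$. Except with probability $2Me^{-L/2000}$, every word $v$ of that clique satisfies $\langle X_i,x_v\rangle\ge0.68L$ and $\|X_i\|_2\le1.05\sqrt L$. The function $z_i\mapsto\langle z_i,x_v\rangle-\frac12\sqrt L\|z_i\|_2$ is $\frac32\sqrt L$-Lipschitz. So any $z$ that $v$ does not match has $\|z_i-X_i\|_2\ge0.1\sqrt L$. A point of $\mathcal S$ fails to match at least $M/8$ of these words. Hence, with probability at least $1-2^{-w-1}$,
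\[
\mathrm{dist}(X,\mathcal S)\ge0.1\sqrt{LM/8}\ge0.01\sqrt k .
\]
Testing with the indicator of $\mathcal S$ gives $\TV(p_{\ab},p_Y)\ge1-2^{-w}\ge1-1/k$. Testing with the $1$-Lipschitz function $\min\{\mathrm{dist}(\cdot,\mathcal S),0.01\sqrt k\}$ gives the bound on $W_1$. This proves Theorem~\ref{thm:count}. \qed

\section{Proofs of the technical lemmas}\label{app:proofs}

We use two elementary facts about $\Psi$.
\begin{enumerate}
\item[(P1)] A permutation-invariant measure of mass $m$ on the subsets of $[M]$ is at most $(M+1)m\,\omega\le km\,\omega$. This applies in particular to the union of sets that are weighted independently by such measures, whose masses multiply.
\item[(P2)] In each slot, $\sum_vq_v\pi_v\Delta_{x_v}=\Un$. The part of this sum with lightness in a half-open interval of integer length $u$ is at most $(u/s)\Un$. So shifting the lightness by $u$ changes each $\beta_i$ by at most $(u/s)\Un$. Expanding the product over slots bounds $A_F(I)$ for either choice of $\beta$ by $\sum_{I'}(u/s)^{|I'|}A_F(I\cup I')$ for the other. These weights have total mass at most $e^{u/(C_0\kappa)}$.
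\end{enumerate}
The mass in (P2) is at most $2^c$ when $|K|$ changes by $c$. It is at most $2^w$ when $|D|$ changes by one.

\subsection{Proof of Lemma~\ref{lem:add}}

For $\xi\sim\mathrm{Bernoulli}(p_0)$ and real numbers $a,b$,
\[
\EE|a+b\xi/p_0|\ge(1-p_0)|a|+|b|-p_0|a|\ge(1-2p_0)(|a|+|b|).
\]
Condition on all of $D'$ except its new marks on $A$. Then $\mu_{D'}[\cE_S](F)=c_S\prod_{v\in S}(\xi(v)/p_0)$ for some constants $c_S$, and its absolute value has mean $|c_S|$. Applying the display to each $v\in A$ in turn gives
\[
\EE|\mu_{D'}[\cE](F)|\ge(1-2p_0)^{|A|}\sum\nolimits_S|c_S|.
\]
It remains to note that $(1-2p_0)^{-|A|}\le1+4p_0|A|$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

In this proof we draw edges and marks for inactive words as well, so that we can take union bounds over all sets $K$. For nodes of depth at most $k+1$,
\[
\mu_D(1)\le2^{2k^2},\qquad \Psi_F(D,K)/\Lambda_D\le2^{2k^2}\|F\|_\infty .
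\]
So rounding a function to the net changes each quantity below by far less than $2^{-k^3}$. It is therefore enough to treat net functions, with a little slack. In (R1) and (R4) we normalize $\|F\|_\infty=1$ before rounding.

\paragraph{Proof of (R1).}
Fix $\widetilde F$, $K$ and $n<k$. Condition on the graph and on the nodes of depth at most $n$, with their marks. Then the values $u(D)=|\mu_D[\uparrow\! K](\widetilde F)|$ at depth $n+1$ are i.i.d. Let $\bar u_n$ be their mean. Defining $\bar u_k$ in the same way, we have
\[
N(\widetilde F;\uparrow\! K)=\sum_{n=0}^k\delta^n\bar u_n .
\]
Suppose that $\bar u_n\ge2^{-k^2}$. By a dyadic decomposition, some scale $a<k^3$ satisfies $\mathbb P(u\ge2^{a-1}\bar u_n)\ge2^{-a}/(2k^3)$. One of the $2^{a+12w}$ nodes of that scale reaches this value, except with probability $\exp(-2^{9w-1})$. That node has
\[
\Lambda_Du(D)\ge\delta^{n+1}\bar u_n\,2^{-12w-1}k^{-3}.
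\]
The failure probability allows a union bound over $\widetilde F$, $K$ and $n$.

The expected total mass of any node is at most $2^M$. By Markov's inequality, with probability at least $1-2^{-k/2}$ we have $\bar u_k\le2^{2k}$ for all $\widetilde F$ and $K$. So the term $n=k$ and the terms with $\bar u_n<2^{-k^2}$ contribute at most $2^{-4k}$ together. Summing over $n$ and using $N(F)\ge2^{-2k}$ proves (R1).

\paragraph{Proof of (R2) and (R3).}
Fix $\cT$, $\tau$, $D$, $K$, $i$, $y$ and $\widetilde h$. The terms in (R2) are independent and centered. They are bounded by $2^{1-y}$, and their total variance is at most $2^{2-y}$. By Bernstein's inequality, their sum exceeds $2^{-y/3}/2$ in absolute value with probability at most $2\exp(-2^{\kappa/3}/50)$.

The count in (R3) is a sum of independent indicators. By \eqref{eq:few}, its mean is at most $3QM2^{4\kappa^2}$. By Chernoff's bound, (R3) fails with probability at most $\exp(-2^\kappa)$. Both estimates allow a union bound, since the logarithm of the number of cases is at most $2^{10w}$.

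\paragraph{Proof of (R4).}
Fix $\widetilde F$, $\tau$ and $K$. We construct $\cR$ one depth at a time, starting from $\{o\}$. Let
\[
Z_n=\sum_{|D|=n}2^{w\,e(D)}\Psi_{\widetilde F}(D,K).
\]
Given the nodes of depth at most $n$, the values
\[
u(D)=2^{w(e(\mathrm{parent}(D))+1)}\,\Psi_{\widetilde F}(D,K)/\Lambda_D
\]
at depth $n+1$ are i.i.d. The new marks of $K$ contribute a factor of mean one. So (P1) and (P2) bound the mean of $u$ by $\bar u\le2^{3w}\delta^{-n}Z_n$.

Put a node of scale $a$ into $\cR$ if $u(D)>2^a\bar u$. Apply Chernoff's bound twice. Except with probability $2\exp(-2^{12w}/3)$, at most $2^{12w+1}$ nodes of scale $a$ enter $\cR$, and the values of the other nodes of that scale add up to at most $2^{a+12w+1}\bar u$. A union bound makes this hold for all $\widetilde F$, $\tau$, $K$, $n$ and $a$. Then $|\cR|\le2^{17w}$ and
\[
Z_{n+1}\le\sum_{|D|=n+1}\Psi_{\widetilde F}(D,K)+2\delta^{n+1}\bar u\le\sum_{|D|=n+1}\Psi_{\widetilde F}(D,K)+\frac{Z_n}2 .
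\]
Hence $\sum_nZ_n\le2\sum_D\Psi_{\widetilde F}(D,K)$.

For a query space $V$, take an Auerbach basis for the norm $\sum_D\Psi_F(D,K)+2^{-k^3}\|F\|_\infty$. Let $\cR$ be the union of the sets just constructed for the basis vectors. Enlarging $\cR$ can only decrease $e(D)$, so \eqref{eq:auer} gives (R4).

\paragraph{Proof of (R5).}
The sum in (R5) has expectation at most $2\delta2^M$, so Markov's inequality applies. There are more than $2^{k^3}$ nodes of depth one. Each of them pins all slots to a given point with probability at least $2^{-2k}$. A union bound over the points completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

In part (b), Jensen's inequality lets us remove the new marks of $D'$ and keep only its new pins on $J\sim\omega$. Condition on these pins. In part (a), take $J=\emptyset$. We may assume that $K$ uses no pinned slot, since otherwise the terms to be compared vanish. Fix the pinned slots and the slots of $K$ at their strings, and factor out $\Lambda_DW(K)\zeta_D^K$.

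For a set $I'$ of remaining slots, let
\[
\Theta_{I'}=\sum_{C\in\mathcal C\text{ with slots }I'}\frac{W(K\cup C)}{W(K)}\,\zeta_D^C\bigotimes_{v\in C}\Delta_{x_v}.
\]
Substituting $\Un=\beta_i-\alpha_i$, we can write the measure on the remaining slots as
\[
\sum_{I'}\Theta_{I'}\otimes\bigotimes_{i\notin I'}\Un=\sum_I\Gamma_I\otimes\bigotimes_{i\notin I}\beta_i,\qquad
\Gamma_I=\sum_{I'\subseteq I}\Theta_{I'}\otimes\bigotimes_{i\in I\setminus I'}(-\alpha_i).
\]
In part (b), the absolute value of the term $I=\emptyset$ has mean exactly $\Psi_F(D,K)$. In part (a) it is at most $k\Psi_F(D,K)$, by (P1).

Let $|I|=a\ge1$, and put $a^*=\max\{a,\kappa\}$. Each term of $\Gamma_I$ assigns to every slot of $I$ either a \emph{real} word, coming from $C$, or a \emph{mean} word, coming from $\alpha_i$. Call a word \emph{light} if $y_{D,K}\ge4\kappa a^*$.

\emph{Terms with a light word.}
Group these terms by the first slot $i$ that holds a light word, and fix the assignment on the other slots of $I$. Let $C$ be the set of real words in those other slots. We are left with a function $h\in V_i$. It is summed over the allowed light real words adjacent to $K\cup C$, and the sum over light mean words is subtracted.

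Apply (R2) to $K\cup C$ with $y=4\kappa a^*-\kappa|C|\ge3\kappa a^*$, using \eqref{eq:env}. The difference is at most $2p^{a^*}\|h\|_1$. The factor $2$ accounts for the words of $H$ in part (b), which contribute at most $|H|2^{-y}\|h\|_1$. On the other slots, bound each $\alpha_i$ by $\Un$.

\emph{Terms with no light word.}
By (P2), the mean words in each slot now form a measure at most $(4\kappa a/s)\Un$. If $a\le\kappa$, there are no such mean words at all. Then $C$ occupies all of $I$, and all of its words have $y_{D,K}<4\kappa^2$. These terms do not occur in part (b).

Now fix $C$. Put $c=|C|$, and let $y^*$ be the maximum of $0$ and the values $y_{D,K}(v)$ for $v\in C$. Sum over the sets $I$ that contain the slots of $C$, and average over $J$. By (P1) and (P2), the total contribution of $C$ to the terms $I\ne\emptyset$ is at most $k2^c\Psi_F(D,K\cup C)$ times
\[
\sum_{a\ge c}2a\binom M{a-c}p^{a^*}
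+\sum_{a\ge c,\ a>\max\{\kappa,\,y^*/4\kappa\}}\binom M{a-c}\Big(\frac{4\kappa a}s\Big)^{a-c}
+\one\{y^*<4\kappa^2\}.
\]
The last term is absent in part (b). Write $g_C=\prod_{v\in C}g_{c+\kappa}(y_{D,K}(v))$. We bound the three terms in turn.

The first sum is at most $2M^2(Mp)^{\max\{c,\kappa\}}\le kp\cdot p^{c/4}\le kp\,g_C$.

In the second sum, each term is at most
\[
\frac{(4a/C_0)^{a-c}}{(a-c)!}\le16^{c-a}e^{64a/C_0}\le16^c8^{-a}.
\]
So that sum is at most $2\cdot16^c\,2^{-\kappa}\,2^{-y^*/2\kappa}\le2\cdot16^cp\,g_C$.

The indicator is at most $g_C$. Summing over $C$ proves both parts. \qed

\subsection{Proof of Lemma~\ref{lem:words}}

(a) Apply \eqref{eq:env} in each slot of $A$. This replaces the string $x_v$ by a uniform string, at the cost of a factor $\tau_i(x_v)$. Moreover,
\[
W(K)\,\zeta_D^K\prod_{v\in A}\tau_i(x_v)\le W(K\setminus A)\,\zeta_D^{K\setminus A}\prod_{v\in A}2^{-y_{D,K}(v)}\le p^{|A|}\,W(K\setminus A)\,\zeta_D^{K\setminus A}.
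\]
The slots of $A$ form one of at most $M^{|A|}$ sets of that size. So (P1) and (P2) give the factor $k(2Mp)^{|A|}\le kp^{|A|/2}$.

(b) We have $\EE\zeta_D^B=1$ and $p^{b|K|+\binom b2}W(K\cup B)=W(K)\prod_{v\in B}\pi_v$. For a fixed slot and string, the lightness takes values spaced by $1$ as the type varies. The sum of $g_\ell(y)\one\{y\ge-Y\}$ over these values is at most
\[
Y+1+\frac4{1-2^{-1/(2\kappa\ell)}}+sp^{1/4}\le Y+20\kappa\ell .
\]
So the words of one slot contribute a measure at most $s^{-1}(Y+20\kappa\ell)\Un$. Sum over the $\binom Mb$ sets of slots, and apply (P1) and (P2). This gives the factor
\[
k\,2^b\,\frac{M^b}{b!}\Big(\frac{Y+20\kappa\ell}{s}\Big)^b ,
\]
and the claim follows from $s=C_0\kappa M$. \qed

\subsection{Proof of Lemma~\ref{lem:switch}}

Given $(\cT,G)$, the map $F\mapsto\nu(F)$ is a Gaussian process. Its mean and standard deviation are
\[
\bar\nu_G(F)=\sum\nolimits_D\Lambda_D\mu_D(F),\qquad \sigma_G(F)=k^{-2}\Big(\sum\nolimits_D\Lambda_D^2\mu_D(F)^2\Big)^{1/2}.
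\]
If $\cT$ has the second property in (R5), then $\sigma_G$ is a norm for every $G$.

Discard each query that depends linearly on earlier ones. Pad the list of answers to length $Q$ with independent standard Gaussians. Every query is determined by the seed and the earlier answers. So the density of the transcript is a product of conditional Gaussian densities. This product equals the joint density that we would obtain if the observed queries had been fixed in advance. Up to a factor that does not depend on $G$, it is
\[
\mathcal L_G=(\det\Sigma_G)^{-1/2}e^{-\rho_G^2/2},\qquad \rho_G=\sup_{0\ne F\in V_t}\frac{|\mathrm{obs}(F)-\bar\nu_G(F)|}{\sigma_G(F)} .
\]
Here $\Sigma_G$ is the covariance matrix of the retained queries, and $\mathrm{obs}$ is the linear extension of the answers to $V_t$.

Under the true law, $\rho_G^2$ is a sum of at most $Q$ squared standard Gaussian innovations, and it is nondecreasing in $t$. Let $\mathsf{Typ}$ be the event that $(\cT,G)$ is regular and that $\rho_G^2\le2^{3w}$ for $t=R$. By Lemma~\ref{lem:reg} and Markov's inequality, it has probability at least $1-2^{1-2w}$.

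On $\mathsf{Typ}$, property (R1) with $K=\emptyset$ gives $N(F)\le2^{20w}\delta^{-1}\sigma_G(F)$. For a $t$-invisible deletion and $F\in V_t$, \eqref{eq:actual} then gives
\[
\max\big\{|\bar\nu_G(F)-\bar\nu_{G'}(F)|,\ |\sigma_G(F)-\sigma_{G'}(F)|\big\}\le k\delta^{3/2}N(F)\le\eta\,\sigma_G(F),\qquad \eta=2^{-29w}.
\]
Hence $\det\Sigma_{G'}\le(1+\eta)^{2Q}\det\Sigma_G$ and $\rho_{G'}\le(\rho_G+\eta)/(1-\eta)$. These two bounds give $\mathcal L_G\le2\mathcal L_{G'}$. \qed

\begin{thebibliography}{99}\small

\bibitem[Anari et~al.(2024)]{agr} N.~Anari, R.~Gao and A.~Rubinstein. Parallel sampling via counting. \emph{STOC}, 2024.

\bibitem[Anari et~al.(2025)]{auto} N.~Anari, C.~Baronio, C.~J. Chen, A.~Haqi, F.~Koehler, A.~Li and T.-D. Vuong. Parallel sampling via autospeculation. Preprint, 2025.

\bibitem[Chen et~al.(2026)]{chen} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

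\bibitem[Dasgupta et~al.(2009)]{ddhkm} A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar and M.~W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM J. Comput.} 38, 2009.

\bibitem[Feige et~al.(2020)]{feige} U.~Feige, D.~Gamarnik, J.~Neeman, M.~Z. R\'acz and P.~Tetali. Finding cliques using few probes. \emph{Random Structures Algorithms} 56, 2020.

\bibitem[Goldberg and Jerrum(1995)]{gj} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem[Haussler and Welzl(1987)]{hw} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem[Ho et~al.(2020)]{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem[Huang et~al.(2026)]{hwc} Z.~Huang, Y.~Wei and Y.~Chen. Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. \emph{Math. Oper. Res.}, 2026.

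\bibitem[Karp et~al.(1988)]{kuw} R.~M. Karp, E.~Upfal and A.~Wigderson. The complexity of parallel search. \emph{J. Comput. System Sci.} 36, 1988.

\bibitem[Kou and Wang(2026)]{kw} Y.~Kou and Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

\bibitem[Landau(1953)]{landau} H.~G. Landau. On dominance relations and the structure of animal societies III. \emph{Bull. Math. Biophys.} 15, 1953.

\bibitem[Li and Yan(2024)]{ly} G.~Li and Y.~Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. arXiv:2405.14861, 2024.

\bibitem[Liang et~al.(2025)]{liang} J.~Liang, Z.~Huang and Y.~Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. \emph{COLT}, 2025; revised July 2026.

\bibitem[Potaptchik et~al.(2024)]{pad} P.~Potaptchik, I.~Azangulov and G.~Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046, 2024.

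\bibitem[Song et~al.(2020)]{song} J.~Song, C.~Meng and S.~Ermon. Denoising diffusion implicit models. arXiv:2010.02502, 2020.

\bibitem[Wainwright(2025)]{wain} M.~J. Wainwright. Score-based sampling without diffusions: Guidance from a simple and modular scheme. Preprint, 2025.

\bibitem[Wang and Zhang(2026)]{wz} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\bibitem[Warren(1968)]{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.

\bibitem[Xun and Price(2026)]{xp} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\end{thebibliography}
\end{document}
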